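# Can Learning Rates Replace the Matrix? Tight Bounds for Stochastic Gradient Methods with Small Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGrad, Adam and GradaGrad keep a few numbers per coordinate because a full preconditioner is too large to store. We determine what this restriction costs, whatever adaptation rule is used. Consider a quadratic in $d$ variables with condition number $\kappa$, observed through unbiased gradients with constant relative noise. A full-matrix method minimizes it with $O(d\log\kappa)$ gradients. We prove that every randomized method with $d^{2-\alpha}$ bits of memory needs $\exp(\Omega_\alpha(\sqrt{\log d\,\log\kappa}))$ gradients, for all $\kappa$ between a fixed power of $d$ and $\exp(d^{\alpha/10})$. Thus no method with subquadratic memory has complexity polynomial in $d$ and $\log\kappa$. We match the bound, up to the constant in the exponent, with a method that uses nearly linear memory. Both bounds extend to much smaller noise levels.

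## 1 Introduction

We study the problem
$$
\operatorname*{minimize}_{x\in\mathbb R^d}\; f(x)=\tfrac12x^\top Hx-\langle b,x\rangle,\qquad \kappa^{-1}I\preceq H\preceq I,
$$
where a query at $x_t$ returns the stochastic gradient
$$
g_t=\nabla f(x_t)+\delta\,\|\nabla f(x_t)\|\,\xi_t,\qquad \xi_t\sim N(0,I/d)\ \text{independent},\quad 0<\delta\le1. \tag{1}
$$
This oracle is unbiased and obeys the strong growth condition $\mathbb E\|g_t\|^2\le2\|\nabla f(x_t)\|^2$. Errors proportional to the gradient are the usual model for stochastic rounding and gradient compression.

Adaptive methods take steps $x_{t+1}=x_t-A_{t+1}^{-1}g_t$, possibly with momentum, and learn $A_{t+1}$ from past gradients. In AdaGrad (Duchi et al., 2011) this matrix is usually diagonal, and the learning rates only shrink. GradaGrad (Defazio et al., 2022) uses correlations between consecutive gradients to let them grow as well, with little extra storage. One could go further, with longer histories, sketches or factored preconditioners. Can some rule of this kind remove the effect of ill-conditioning, as a full matrix does?

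We show that none can, and we find the best rate that is possible. It is governed by the *depth*
$$
h=\min\left\{\sqrt{\frac{\log\kappa}{\log d}},\ \frac{\log\kappa}{\log(1/\delta)}\right\},
$$
where the second term is $+\infty$ if $\delta=1$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\alpha\in(0,1)$, $d\ge d_0(\alpha)$, $\log\kappa\le d^{\alpha/10}$, $h\ge C$ and $\varepsilon\in[1/\kappa,1/2]$. To reach relative accuracy $\varepsilon$:*

*(a) every method with at most $d^{2-\alpha}$ bits of memory needs at least $d^{c\alpha h}$ queries;*

*(b) $O(d\log^2\kappa)$ bits and $d^{Ch}$ queries suffice;*

*(c) $O(d^2\log\kappa)$ bits and $O(d\log\kappa)$ queries suffice.*

For $\delta\ge1/d$, the complexity is therefore $\exp(\Theta_\alpha(\sqrt{\log d\log\kappa}))$ at every memory size from nearly linear to $d^{2-\alpha}$. If $\kappa=d^a$, this is $d^{\Theta_\alpha(\sqrt a)}$, against $O(ad\log d)$ for a full matrix. If $\kappa$ is superpolynomial in $d$, so is the gap.

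Section 3 describes the lower bound and Section 4 the two methods. All proofs are in the appendix.

**Notation and Assumptions.** Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. We write $P_{\mathcal V}$ and $P_{\mathcal V}^\perp$ for the projections onto a subspace $\mathcal V$ and its orthogonal complement. The class $\mathcal Q(d,\kappa)$ consists of the quadratics above whose minimizer satisfies $1/2\le\|x_*\|\le1$. We put $f_*=f(x_*)$.

An *$M$-bit method* has a state $S_t\in\{0,1\}^M$, with $S_0$ fixed, and a random seed $\omega$ of unlimited length. The point $x_t$ is an arbitrary measurable function of $(t,S_t,\omega)$. The next state is an arbitrary measurable function of $(t,S_t,g_t,\omega)$. So only the information carried from one query to the next is limited. After $T$ queries the output is $x_T$.

The method *reaches relative accuracy $\varepsilon$* if, for each $f\in\mathcal Q(d,\kappa)$,
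$$
f(x_T)-f_*\le\varepsilon\,(f(0)-f_*)
$$
with probability at least $2/3$. Finite-precision implementations of the diagonal methods above, of momentum and of limited-memory quasi-Newton updates all fit this model.

## 2 Related Work

Work on non-monotone learning rates includes hyper-gradient descent (Baydin et al., 2018), GradaGrad and FlexGrad (Barros et al., 2026). Kunstner et al. (2023) compete with the best diagonal preconditioner. Under strong growth, accelerated SGD needs $O(\sqrt\kappa\log(1/\varepsilon))$ gradients (Vaswani et al., 2019).

Lower bounds of order $\sqrt\kappa$ are known for randomized methods on quadratics (Braverman et al., 2020; Dereziński et al., 2026). They use exact gradients and unlimited memory, so they cannot exceed $O(d)$. Vasin and Gasnikov (2026) treat relative errors for methods that satisfy a linear span condition.

Woodworth and Srebro (2019) asked how memory affects the oracle complexity of convex optimization. For nonsmooth functions with exact subgradients, Marsden et al. (2022) proved the first superlinear lower bound. With $d^{2-\alpha}$ bits, deterministic methods need $\tilde\Omega(d^{1+\alpha/3})$ queries (Blanchard et al., 2023), and randomized methods need $d^{1+\alpha/6-o(1)}$ (Chen and Peng, 2023). These bounds are all below $d^2$. They do not follow from ours, which needs noise. From this line we take the principle that a small memory cannot hold many vectors from the kernel of a random matrix.

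The closest work is that of Blanchard (2024) on feasibility problems with a separation oracle. His lower bounds are polynomial in the inverse accuracy. They cover deterministic methods with subquadratic memory, and randomized methods with memory below about $d^{5/4}$. His oracle changes during the run and is not the gradient of a fixed objective. We borrow his idea of nested periods whose costs multiply.

Sharan et al. (2019) proved a memory–sample tradeoff for linear regression. They conjectured that subquadratic memory forces a polynomial dependence on the condition number. Theorem 1 answers the corresponding question for oracle (1), though not for their sample model. To our knowledge, it is the first superpolynomial separation by memory for minimizing a fixed convex function from unbiased gradients.

Our small-memory method nests one solver per scale, as in Kelner et al. (2022). It combines this with the randomly shifted rounding of Saks and Zhou (1999) and with exact linear algebra in small space (Csanky, 1976; Liu et al., 2025).

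## 3 Hiding Curvature

We use a Hessian with $s$ widely separated scales,
$$
H=\sum_{j=1}^sK^{-j}H_j+\mu I,
$$
where the $H_j$ are independent random positive semidefinite matrices of rank about $d/(100s)$. At most points, the noise caused by level $j$ drowns the signal from level $j+1$. To observe $H_{j+1}$ in a new direction, a method must therefore first find a new vector near the kernel of $H_j$. If each such vector costs $L$ new directions at level $j$, the costs multiply to $L^s$.

Three problems stand between this idea and a proof.

i) The kernels must be large, so that all $s$ of them intersect. Large kernels are usually easy to reach: for a wide Gaussian matrix, gradient descent gets there in logarithmically many steps.

ii) The method uses $H_j$ far more than $d$ times, which is enough to learn all of it. We must exploit forgetting.

iii) The method can perturb a good query slightly and average repeated answers to recover the difference.

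### 3.1 A large kernel that is hard to reach

For (i), we place a square Gaussian matrix after a wide one. The kernel is unchanged, but the nonzero spectrum now extends almost to zero.

**Lemma 2.** *Let $p\le d$, and let $Q\in\mathbb R^{p\times d}$ and $W\in\mathbb R^{p\times p}$ have independent $N(0,1/p)$ entries. Put $B=Q^\top W^\top WQ$. Suppose a deterministic strategy picks orthonormal vectors $v_1,\dots,v_k$, where $v_i$ is a function of $Bv_1,\dots,Bv_{i-1}$. Let $\tau=(k/p)^{1/3}\le1/14$. Then with probability at least $1-e^{-k^2}$, the matrix $Q[v_1,\dots,v_k]$ has at most $40\tau k$ singular values that are at most $\tau$.*

Thus only a small fraction of the explored directions can be close to the kernel.

### 3.2 Multiplying the costs

For (ii), we cut the run into periods in which level $j$ receives $k$ new directions. When $k^2\gg M$, Lemma 2 survives a union bound over every memory state that could start a period.

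For (iii), we take $K$ to be polynomial in the whole query budget $T$. Then $T\approx L^s$ and $\kappa\approx T^{O(s)}$, which explains the square root in the depth.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $L\ge2$ and $s\ge1$ be integers such that*
$$
d\le M\le\frac{c\,d^2}{s^8L^6},\qquad \log\kappa\ge C\,s\log\frac{dL^s}{\delta}.
$$
*Then no $M$-bit method reaches relative accuracy $1/2$ with $T\le L^s-2$ queries.*

Theorem 1(a) is the case where $L$ is a small power of $d$. Another choice is $L=2$, $s=\lceil\log^2d\rceil$, $\delta\ge 1/d$ and $\log\kappa=\Theta(\log^4d)$. Then a method with $c'd^2/\log^{16}d$ bits needs $d^{\Omega(\log d)}$ queries, while $O(d^2\log^4d)$ bits allow $O(d\log^4d)$ queries. A polylogarithmic change in memory moves the complexity from superpolynomial to nearly linear.

## 4 The Cascade Method

### 4.1 One solver per scale

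Cascade solves systems in $H+\lambda_jI$ for decreasing shifts $\lambda_j$, using each solver to precondition the next. Set
$$
s=\lceil2h\rceil,\quad K=\lceil(32\kappa)^{1/s}\rceil,\quad\lambda_j=4K^{-j},\quad\eta=\frac1{20dK},\quad\tau=\frac{\eta}{d^4}.
$$
For $0\le j<s$, the preconditioned matrix
$$
G_j=(H+\lambda_{j+1}I)(H+\lambda_jI)^{-1}=I-(\lambda_j-\lambda_{j+1})(H+\lambda_jI)^{-1} \tag{2}
$$
has spectrum in $[1/K,1]$. We cannot store it, so we recompute an entry whenever it is needed. Recomputed values differ slightly, and rounding removes the difference. Draw $\theta$ once, uniformly from the multiples of $d^{-4}$ in $[0,1)$, and put $\hat G_j=\eta\lfloor G_j/\eta+\theta\rfloor$ entrywise.

> **Algorithm 1: Cascade.** Both subroutines normalize their input to unit length and rescale their output. They return $0$ on input $0$.
>
> **Crude$_0(r)$:** return $r/4$.
>
> **Fine$_j(r)$:** set $z=0$. Repeat $\lceil\log_2(2/\tau)\rceil$ times: estimate $r-(H+\lambda_jI)z$ by averaging gradients, call the estimate $\hat\rho$, and add Crude$_j(\hat\rho)$ to $z$. Return $z$.
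>
> **Crude$_{j+1}(r)$:** round the entries of $r$ to multiples of $\eta$, giving $\bar r$. Solve $\hat G_jy=\bar r$ by Cramer's rule in modular arithmetic. To read an entry in column $i$ of $\hat G_j$, substitute Fine$_j(e_i)$ into (2) and round. Return Fine$_j(y)$.
>
> **Main loop:** set $x=0$. Repeat $O(\log\kappa)$ times: average gradients at $x$ to get $\hat g$, and subtract Crude$_s(\hat g)$ from $x$.

**Theorem 4.** *Let $d$ be sufficiently large, $h\ge1$ and $\log\kappa\le d$. Cascade reaches relative accuracy $1/\kappa$ with $O(d\log^2\kappa)$ bits and $d^{O(h)}$ queries.*

Each level multiplies the cost by $d^{O(1)}$, however large $K$ is. The cost of averaging is polynomial in $K$, but it enters the total only once.

### 4.2 The full-matrix variant

If the preconditioner can be stored, the costs of the scales add.

**Theorem 5.** *Let $d$ be sufficiently large and $d\le\kappa\le e^d$. There is a method that reaches relative accuracy $1/\kappa$ with $O(d^2\log\kappa)$ bits and $O(d\log\kappa)$ queries.*

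## 5 Discussion

Some noise is necessary for the lower bound, but very little. By Theorem 4, polynomially many queries suffice once $\delta\le\kappa^{-\Omega(1)}$. By Theorem 1, they do not suffice when $\delta=\kappa^{-o(1)}$ and $\kappa$ is superpolynomial in $d$.

The proof also uses the shape of the noise, and it assumes that only gradients are observed. The sampling noise of least squares has the covariance of the data and carries information about every level. Our argument does not cover that model.

The constants in the exponents of Theorem 1(a) and (b) do not match. Cascade improves on $\sqrt\kappa$ only when $\kappa$ is a large power of $d$. It shows that the lower bound has the right form and is not intended for practical use.

## Conclusion

No adaptation rule with subquadratic memory can match a full preconditioner, even on quadratics with slightly noisy gradients. The best such rules need $\exp(\Theta(\sqrt{\log d\log\kappa}))$ gradients. We leave open whether a superpolynomial separation also holds for regression samples, or for exact subgradients of nonsmooth functions.

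## A Lower Bound Theory

We use four standard facts about an $n\times m$ matrix $Z$ of independent standard Gaussians, with $n\le m$.

- **(F1)** All singular values of $Z$ lie within $\sqrt n+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** If $n=m$, then $\Pr[\sigma_{\min}(Z)\le t/\sqrt n]=O(t)$ (Edelman, 1988).
- **(F3)** A function of $Z$ that is 1-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- **(F4)** Reveal products $Zv$ and $Z^\top u$ for adaptively chosen vectors, and let $\mathcal R$ and $\mathcal L$ be the spans of the $v$'s and the $u$'s. Given the history, $P_{\mathcal L}^\perp ZP_{\mathcal R}^\perp$ has the law it would have for a fresh copy of $Z$. This follows by induction, since each product is a linear observation of a Gaussian.

### A.1 Proof of Lemma 2

**Lemma 6.** *Let $N$ be a strictly triangular $k\times k$ matrix with $\|N\|\le1$, and let $0<\gamma\le1/2$. Then $I+N$ has at most $2\gamma k$ singular values that are at most $\gamma$.*

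*Proof.* Put $\rho=1-\gamma$. For every vector $\beta$,
$$
\|\beta+\rho N\beta\|^2=\rho\|\beta+N\beta\|^2+\gamma\left(\|\beta\|^2-\rho\|N\beta\|^2\right)\ge\rho\left(\|\beta+N\beta\|^2+\gamma^2\|\beta\|^2\right).
$$
Let $\sigma_i$ be the singular values of $I+N$. Both $I+N$ and $I+\rho N$ have determinant 1. Taking determinants of the quadratic forms gives
$$
\prod_i(1+\gamma^2/\sigma_i^2)\le\rho^{-k}\le4^{\gamma k}.
$$
Each $\sigma_i\le\gamma$ contributes a factor of at least 2. ∎

*Revealing the products.* At step $i$ we reveal the following, in order:

1. $y_i=Qv_i$. Let $\bar y_i$ be its Gram–Schmidt unit vector relative to $y_1,\dots,y_{i-1}$.
2. $W\bar y_i$. Let $z_i$ be its Gram–Schmidt unit vector relative to $z_1,\dots,z_{i-1}$, and put $a_i=\langle z_i,W\bar y_i\rangle$.
3. $u_i=W^\top z_i$, and then $Q^\top u_i$.

These vectors are well defined almost surely. They determine $Bv_i$, since $Wy_i$ is a known combination of $z_1,\dots,z_i$. Let $\mathcal Y_i$ and $\mathcal U_i$ be the spans of $y_1,\dots,y_i$ and of $u_1,\dots,u_i$.

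For $l<i$ we have $\langle\bar y_l,u_i\rangle=\langle W\bar y_l,z_i\rangle=0$. So $P_{\mathcal Y_i}u_i=a_i\bar y_i$. Apply (F4), and complete each fresh Gaussian component to a full vector with auxiliary randomness. This gives $\phi_i,\psi_i\sim N(0,I_p/p)$ such that
$$
y_i-\phi_i\in\mathcal U_{i-1},\qquad u_i=a_i\bar y_i+P_{\mathcal Y_i}^\perp\psi_i,\qquad\sqrt p\,a_i\sim\chi_{p-i+1}. \tag{3}
$$
Each of $\phi_i,a_i,\psi_i$ has its stated law conditionally on everything before it. Hence they are all independent.

*The triangular matrix.* Apply Gram–Schmidt to $\phi_1,\psi_1,\dots,\phi_k,\psi_k$, in this order, to get orthonormal vectors $\bar\phi_i,\bar\psi_i$. Capital letters denote the matrices with the corresponding $k$ columns. By induction from (3),
$$
\mathcal Y_i\subseteq\operatorname{span}(\phi_1,\psi_1,\dots,\phi_{i-1},\psi_{i-1},\phi_i).
$$
Therefore $\bar\psi_i\perp\mathcal Y_i$. It follows that $N=\bar\Psi^\top\bar Y$ is strictly triangular, and $\|N\|\le1$.

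*The error terms.* Put $E_1=U-\bar Y-\bar\Psi$ and $E_2=\Phi-\bar\Phi$. Column $i$ of $E_1$ is the orthogonal sum $(a_i-1)\bar y_i+P_{\mathcal Y_i}^\perp(\psi_i-\bar\psi_i)$. Hence
$$
\|E_1\|_F^2+\|E_2\|_F^2\le\Delta^2:=\sum_i\left(\|\phi_i-\bar\phi_i\|^2+\|\psi_i-\bar\psi_i\|^2+(a_i-1)^2\right).
$$
By the law of the Gram–Schmidt coefficients of independent Gaussian vectors, $\Delta^2$ is a sum of squares of independent variables. Of these, $k(2k-1)$ are $N(0,1/p)$. The other $3k$ have the form $\chi_{p-l}/\sqrt p-1$ with $0\le l<2k$, and
$$
\mathbb E(\chi_{p-l}/\sqrt p-1)^2\le\mathbb E(\chi_{p-l}^2/p-1)^2\le\frac{2p+l^2}{p^2}\le\frac{3k}p.
$$
So $\mathbb E\Delta^2\le11k^2/p$. In law, $\Delta$ is a $p^{-1/2}$-Lipschitz function of standard Gaussians. By (F3), with probability at least $1-e^{-k^2}$,
$$
\Delta^2\le(\sqrt{11}+\sqrt2)^2k^2/p\le25\tau^3k.
$$
On this event, $E_1$ and $E_2$ together have at most $25\tau k$ singular values above $\tau$.

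*Counting.* By (3), $Y=\Phi+UR$ for some $k\times k$ matrix $R$. Suppose $\|Yw\|\le\tau\|w\|$ for all $w$ in a subspace of dimension $r$, and write $\beta=Rw$. After imposing at most $25\tau k$ linear conditions on $w$, we also have $\|E_1\beta\|\le\tau\|\beta\|$ and $\|E_2w\|\le\tau\|w\|$. Then
$$
\|\bar\Phi w+(\bar Y+\bar\Psi)\beta\|\le2\tau\|w\|+\tau\|\beta\|.
$$
This gives $(1-2\tau)\|w\|\le(2+\tau)\|\beta\|$. So $\|w\|\le3\|\beta\|$, and $w\mapsto\beta$ is injective. Multiplying the vector on the left by $\bar\Psi^\top$ gives
$$
\|(I+N)\beta\|\le7\tau\|\beta\|
$$
on a subspace of dimension at least $r-25\tau k$. By Lemma 6, $r-25\tau k\le14\tau k$. ∎

### A.2 Proof of Theorem 3

Set
$$
p=\Big\lfloor\frac d{100s}\Big\rfloor,\quad k=\Big\lfloor\frac p{(640sL)^3}\Big\rfloor,\quad\zeta=\frac\delta{3d^9L^s},\quad K=\zeta^{-4},\quad\lambda_j=K^{-j},\quad\mu=K^{-2s-3}.
$$
The hypothesis on $M$ implies $s^8L^6\le cd$. If $c$ is small enough, then $d$ is as large as we need, $p\ge\sqrt d$, $k^2\ge3M$ and $\log(sL^s)\le M$. If $C$ is large enough, then $\mu\ge1/\kappa$. Below, $o(1)$ refers to $d\to\infty$ and is uniform in the other parameters.

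**Step 1: the instance.** For $j=1,\dots,s$, draw independent pairs $(Q_j,W_j)$ as in Lemma 2. Define
$$
H_j=\frac1dQ_j^\top W_j^\top W_jQ_j,\qquad H=\sum_{j=1}^s\lambda_jH_j+\mu I,\qquad b=\mu e_1.
$$
Let $\mathcal E$ be the event that the following three statements hold:

- The $sp\times d$ matrix that stacks the $Q_j$ has all singular values in $[0.8,1.2]\sqrt{d/p}$.
- The projection of $e_1$ onto its row space has squared norm at most $0.04$.
- Every $W_j$ has all singular values in $[d^{-3},3]$.

The row space is uniformly distributed and has dimension at most $d/100$. Together with (F1) and (F2), this gives $\Pr(\mathcal E)=1-o(1)$. On $\mathcal E$,
$$
\|H_j\|\le1,\qquad\|Q_j\|\le d,\qquad\|Q_jx\|\le d^7\|H_jx\|\quad\text{for all }x. \tag{4}
$$
Also, for all $w_j\in\operatorname{range}(Q_j^\top)$ and $t\in\mathbb R$,
$$
\Big\|\sum_jw_j+te_1\Big\|\ge\sqrt{0.96}\cdot\frac{0.8}{1.2}\max_j\|w_j\|\ge0.6\max_j\|w_j\|. \tag{5}
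$$

The minimizer $x_*=\mu H^{-1}e_1$ has norm at most 1. Its projection onto the common kernel of the $Q_j$ equals that of $e_1$. So on $\mathcal E$ we have $f\in\mathcal Q(d,\kappa)$ and $f_*\le-0.48\mu$.

Call $x$ *deep* if $x\ne0$ and $\lambda_j\|H_jx\|\le\lambda_{s+1}\|x\|$ for all $j\le s$. On $\mathcal E$, every point of relative accuracy $1/2$ is deep. Indeed, $f(x)\le-0.24\mu$ forces $\|x\|\ge0.24$, and then
$$
\lambda_j^2\|H_jx\|^2\le x^\top Hx\le2\mu\|x\|\le9\mu\|x\|^2\le\lambda_{s+1}^2\|x\|^2.
$$

For $1\le j\le s+1$, define
$$
\Gamma_j(x)=\max\left\{\lambda_{s+1}\|x\|,\ \lambda_1\|H_1x\|,\dots,\lambda_{j-1}\|H_{j-1}x\|\right\}.
$$
This is nondecreasing in $j$. On $\mathcal E$, if $x$ is not deep, then (5) gives
$$
\|\nabla f(x)\|\ge0.6\,\Gamma_{s+1}(x)-\mu\|x\|\ge\tfrac12\Gamma_{s+1}(x). \tag{6}
$$

**Step 2: new directions and periods.** The following bookkeeping belongs only to the analysis. For each $j\le s+1$ we keep a subspace $\mathcal V_j$, initially $\{0\}$, and process $x_0,\dots,x_T$ in order. Level $j$ *fires* at $x_t$ if
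$$
\lambda_j\operatorname{dist}(x_t,\mathcal V_j)>\zeta\,\Gamma_j(x_t),
$$
and in that case $x_t$ is added to $\mathcal V_j$. After this update we always have
$$
\lambda_j\operatorname{dist}(x_t,\mathcal V_j)\le\zeta\,\Gamma_j(x_t). \tag{7}
$$
Once $\mathcal V_j$ has dimension $k$, it is reset to $\{0\}$ before the next point. The stretches between resets are the *$j$-periods*.

We stop the run just after processing the first deep point, or after $x_T$ if there is none. The *subspace of a period* is its last value of $\mathcal V_j$. Let $n_j$ be the number of firings of level $j$ in the stopped run.

Clearly $n_1\le T+1<L^s$. A deep point has $\Gamma_{s+1}(x)=\lambda_{s+1}\|x\|$, so level $s+1$ fires there unless it has fired before. It therefore suffices to prove that, with probability $1-o(1)$,
$$
n_{j+1}\le n_j/L\qquad\text{for all }j\le s. \tag{8}
$$

**Step 3: each period has few directions near the kernel.** Let $\nu_j(\mathcal V)$ be the number of singular values of $Q_j|_{\mathcal V}$ that are at most $1/d$. It is monotone in $\mathcal V$. Put $r(m)=40m(m/p)^{1/3}$ and $k_0=\lceil\log d\rceil$. Then $k_0\le k$ and $r(k_0)<1$.

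We claim that with probability $1-o(1)$, the event $\mathcal E$ holds and, for every $j\le s$:

- **(A)** The subspace $\mathcal V$ of every $j$-period has $\nu_j(\mathcal V)\le r(k)$.
- **(B)** If the subspace $\mathcal V$ of the first $j$-period has dimension at most $m$, where $k_0\le m\le k$, then $\nu_j(\mathcal V)\le r(m)$.

Fix $j$. Consider a modified oracle that replaces $\nabla f(x_t)$, in both places in (1), by
$$
\nabla f(x_t)-\lambda_jH_jP_{\mathcal V_j}^\perp x_t,
$$
using the updated $\mathcal V_j$. This oracle needs $H_j$ only on $\mathcal V_j$. The firing rule for level $j$ does not involve $H_j$ at all.

Condition on $\omega$, on all the noise vectors $\xi_t$, and on the matrices of the other levels. For each starting time and memory state, a $j$-period of the modified run is now a deterministic strategy as in Lemma 2. Its vectors $v_i$ are the Gram–Schmidt vectors of the firing points, padded arbitrarily if there are fewer than $k$.

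There are at most $L^s2^M$ such strategies. So (A) fails in the modified run with probability at most $L^s2^Me^{-k^2}$. The first period has a fixed starting time and state, so (B) fails with probability at most $\sum_{m\ge k_0}e^{-m^2}$. Both bounds remain $o(1)$ after summing over $j$.

It remains to compare the two runs for fixed matrices in $\mathcal E$. At a point that is not deep, (4), (6) and (7) show that the modification changes the gradient by at most $2\zeta\|\nabla f(x_t)\|$. The two answers are then isotropic Gaussians. Their means differ by at most $2\zeta\sqrt d/\delta$ times the true per-coordinate standard deviation, and the ratio of their standard deviations is within $2\zeta$ of 1. Their Kullback–Le Cam comparison is explicit: the relative entropy is $O(\zeta^2d/\delta^2)$, so by Pinsker's inequality the total variation distance is $O(\zeta\sqrt d/\delta)$.

Couple the answers step by step. The stopped trajectories then agree, except with probability $O(L^s\zeta\sqrt d/\delta)=O(d^{-8})$. Summing over $j$ proves the claim.

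**Step 4: level $j+1$ fires only near those directions.** From here on the argument is deterministic, on the event of Step 3. Fix a $j$-period with subspace $\mathcal V$, and put $\nu=\nu_j(\mathcal V)$. Let $\mathcal N\subseteq\mathcal V$ be spanned by the $\nu$ corresponding right singular vectors. Then
$$
\operatorname{dist}(v,\mathcal N)\le d\,\|Q_jv\|\qquad\text{for all }v\in\mathcal V.
$$

Suppose level $j+1$ fires at $x$ during this period. Let $\rho=\operatorname{dist}(x,\mathcal V_{j+1})$, measured before the update, so that $\zeta\Gamma_{j+1}(x)<\lambda_{j+1}\rho$. By the definition of $\Gamma_{j+1}$ and by (7),
$$
\|x\|\le K^s\rho,\qquad\|H_jx\|\le K^{-3/4}\rho,\qquad\operatorname{dist}(x,\mathcal V)\le\rho/K.
$$
Using (4) and $K^{1/4}\ge3d^9$, we obtain
$$
\operatorname{dist}(x/\rho,\mathcal N)\le K^{-1}+d\left(d^7K^{-3/4}+dK^{-1}\right)\le K^{-1/2}/d.
$$

Consider the $n\le k$ such firings that lie in a single $(j+1)$-period. Let $X$ be the matrix whose columns are their vectors $x/\rho$. Each column is at distance at least 1 from the span of the earlier ones, so the product of the singular values of $X$ is at least 1.

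On the other hand, every singular value is at most $\sqrt n\,K^s\le K^{s+1/2}$. All but $\nu$ of them are at most $\|P_{\mathcal N}^\perp X\|\le K^{-1/2}$. If $n>\nu$, this gives
$$
1\le K^{\nu(s+1/2)-(n-\nu)/2}.
$$
In every case, $n\le(2s+2)\nu\le4s\nu$.

By (A) and the choice of $k$, we have $4s\nu<k$. So no complete $(j+1)$-period fits inside the $j$-period, which therefore meets at most two of them. Hence level $j+1$ fires at most $8s\nu$ times during the $j$-period.

**Step 5: summing over periods.** Exactly $\lceil n_j/k\rceil$ of the $j$-periods have a nonzero subspace. There are three cases.

- If $n_j>k$, then (A) gives $n_{j+1}\le8s\,r(k)\cdot2n_j/k=640s(k/p)^{1/3}n_j\le n_j/L$.
- If $k_0\le n_j\le k$, then (B) gives $n_{j+1}\le8s\,r(n_j)\le n_j/L$.
- If $n_j<k_0$, then (B) gives $\nu=0$, so $n_{j+1}=0$.

This proves (8), and so $n_{s+1}=0$ with probability $1-o(1)$. Averaging over the matrices in $\mathcal E$, there is a fixed $f\in\mathcal Q(d,\kappa)$ on which the method succeeds with probability less than $2/3$. ∎

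### A.3 Proof of Theorem 1

Since $h\ge1$, we have $\kappa\ge d$. Parts (b) and (c) follow from Theorems 4 and 5.

For (a), we may take $M=\lfloor d^{2-\alpha}\rfloor$. Put $L=\lfloor d^{\alpha/12}\rfloor$ and $s=\lfloor c_1h\rfloor$, where $c_1$ is a small absolute constant. The assumption $h\ge C$ ensures that $s\ge1$.

We have $s\le\sqrt{\log\kappa}\le d^{\alpha/20}$, so $s^8L^6\le d^{0.9\alpha}$. The memory condition of Theorem 3 therefore holds for $d\ge d_0(\alpha)$. By the definition of $h$,
$$
s\log\frac{dL^s}\delta\le2s^2\log d+s\log\frac1\delta\le(2c_1^2+c_1)\log\kappa.
$$
So the condition on $\kappa$ holds as well. More than $L^s-2\ge d^{c\alpha h}$ queries are needed. ∎

## B Convergence Theory

In both methods, every stored real number has magnitude $\kappa^{O(1)}$. We keep these numbers to absolute precision $\kappa^{-C'}$ for a large constant $C'$, so each takes $O(\log\kappa)$ bits. The guarantees below leave slack of at least $\kappa^{-O(1)}$, which absorbs this rounding.

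### B.1 Proof of Theorem 4

We use the parameters of Section 4.1.

*Estimating products.* Let $n=\lceil(80\delta/\tau)^2\rceil$. By (F3), the average of $n$ answers at one point has relative error at most $\tau/40$, except with probability $e^{-d/2}$.

To estimate $Hz$, average at the point $40z/\tau$ and multiply by $\tau/40$. Since $\|b\|\le1$, the error is at most
$$
\frac\tau{20}\left(1+\|Hz\|\right). \tag{9}
$$
We show below that the method forms $d^{O(s)}$ averages. This is $e^{o(d)}$, because $s\log d=O(\sqrt{d\log d})$. So all averages are accurate with probability $1-o(1)$.

*Consistent rounding.* Fix an entry of some $G_j$. For at most three values of $\theta$, the corresponding entry of $G_j/\eta+\theta$ is within $d^{-4}$ of an integer. So, except with probability $3sd^2/d^4=o(1)$, every approximation within $\tau$ of any entry of any $G_j$ rounds to the corresponding entry of $\hat G_j$.

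*Correctness.* Assume both events. We show by induction that, for unit $r$, the residual $\|(H+\lambda_jI)z-r\|$ of the output $z$ is at most $1/4$ for Crude$_j$ and at most $\tau$ for Fine$_j$.

For Crude$_0$, the residual is $\|Hr\|/4\le1/4$, and the division by 4 is exact.

In Fine$_j$, suppose the current residual has norm $\rho\le1$. Then $\|Hz\|\le\|(H+\lambda_jI)z\|\le2$. By (9), the residual is estimated within $3\tau/20$. The next residual therefore has norm at most
$$
\frac14\Big(\rho+\frac{3\tau}{20}\Big)+\frac{3\tau}{20}=\frac\rho4+\frac{3\tau}{16}.
$$
After the stated number of rounds, it is at most $3\tau/4$.

For Crude$_{j+1}$, note that $\|\lambda_j(H+\lambda_jI)^{-1}\|\le1$. So Fine$_j(e_i)$ gives column $i$ of $G_j$ within $\tau$, and every read returns the exact entry of $\hat G_j$. Moreover,
$$
\|\hat G_j-G_j\|\le d\eta=\frac1{20K},\qquad\|\bar r-r\|\le\frac1{40},\qquad\|\hat G_j^{-1}\bar r\|\le1.1K.
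$$
Computing $y=\hat G_j^{-1}\bar r$ to within $1/100$ gives $\|G_jy-r\|\le1/8$ and $\|y\|\le2K$. The output $z=\mathrm{Fine}_j(y)$ satisfies
$$
(H+\lambda_{j+1}I)z-r=G_j\big((H+\lambda_jI)z-y\big)+(G_jy-r).
$$
The norm of this vector is at most $2K\tau+1/8<1/4$, which completes the induction.

Finally, $\lambda_s\le1/(8\kappa)$. The vector $z=\mathrm{Crude}_s(\hat g)$ has $\|z\|\le\frac54\kappa\|\hat g\|$, so
$$
\|Hz-\hat g\|\le\Big(\frac14+\frac5{32}\Big)\|\hat g\|.
$$
Each main iteration thus at least halves $\|\nabla f(x)\|$. Since $f(x)-f_*\le\kappa\|\nabla f(x)\|^2/2$ and $f(0)-f_*\ge1/(8\kappa)$, it takes $O(\log\kappa)$ iterations to reach relative accuracy $1/\kappa$.

*The exact solve.* Both $\hat G_j/\eta$ and $\bar r/\eta$ have integer entries of $O(\log\kappa)$ bits. By Cramer's rule, each coordinate of $y$ is a ratio of two integer determinants. By Hadamard's inequality, these have $O(d\log\kappa)$ bits.

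To compute $\det Z$ modulo a prime $q>d$, first compute
$$
\operatorname{tr}Z^m=\sum_ie_i^\top Z^me_i,\qquad m=1,\dots,d,
$$
by repeated matrix-vector products modulo $q$. Newton's identities then give the determinant. This stores $O(d)$ residues and reads $d^{O(1)}$ entries.

Do this for the first $O(d\log\kappa)$ primes above $d$, and combine the results one at a time by the Chinese remainder theorem. Round each coordinate of $y$ before starting the next. The solve uses $O(d\log\kappa)$ bits. Since $\log\kappa\le d$, it makes $d^{O(1)}$ reads.

*Totals.* The recursion has depth $O(s)=O(\log\kappa)$. Each call stores $O(d\log\kappa)$ bits, which gives the memory bound. Each call makes $d^{O(1)}$ subcalls and averages, so there are $d^{O(s)}n$ queries in total.

Now $n=O(1+d^{10}\delta^2K^2)$ and $K^2=O(\kappa^{1/h})$. By the definition of $h$, the number $\kappa^{1/h}$ equals either $d^h$ or $1/\delta$. In both cases $\delta^2K^2=O(d^h)$. The number of queries is $d^{O(h)}$. ∎

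### B.2 Proof of Theorem 5

We maintain a matrix $P$ and a shift $\lambda$ such that
$$
\|(H+\lambda I)P-I\|\le0.1,
$$
starting from $\lambda=16$ and $P=I/16$. This invariant implies $\|HP\|\le1.1$. It also implies that $E=(H+\frac\lambda2I)P$ has smallest singular value at least $0.45$.

To estimate $HP$, average $n$ answers at $100\sqrt d$ times each column of $P$, and rescale. The term $b$ contributes an error matrix of norm at most $0.01$. The noise is a matrix of independent $N(0,1/d)$ entries, multiplied by a diagonal matrix of norm at most $1.2/\sqrt n$. By (F1), a constant $n$ gives an estimate with $\|\hat E-E\|\le1/30$, except with probability $2e^{-d/2}$.

Replace $(P,\lambda)$ by $(P\hat E^{-1},\lambda/2)$. The invariant is preserved, because
$$
\|E\hat E^{-1}-I\|\le\frac{1/30}{0.45-1/30}=0.08.
$$

After $O(\log\kappa)$ rounds of $O(d)$ queries each, we have $\lambda\le1/(10\kappa)$. Since $\|P\|\le1.1\kappa$, it follows that $\|HP-I\|\le0.21$.

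Now take steps $x\leftarrow x-P\hat g$, where $\hat g$ averages a constant number of answers and has relative error at most $0.1$. Each step at least halves the gradient norm, so $O(\log\kappa)$ steps suffice as before. The total failure probability is $O(e^{-d/2}\log\kappa)=o(1)$, and the method stores $O(d^2)$ numbers. ∎
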